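\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title[]{Lower Bounds for the Kaczmarz Kac Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kaczmarz Kac walk repeatedly makes one random row of a matrix orthogonal to another. We ask how long this takes for an invertible $n \times n$ matrix with unit rows and smallest singular value $\sigma$, in exact arithmetic. For fixed $0<\eta<1/4$, the matrix is, with high probability, orthogonal up to an error $n^{-2^r}$ after
$$ n^2 \log(1/\sigma) + \left( (1/4 + \eta)\, r + O_\eta(1) \right) n^2 \log n \quad \mbox{steps.}$$
A perturbed regular simplex gives the matching lower bound, with $1/4-\eta$, when $\exp(-n^{1-\eta}) \leq \sigma \leq 1/n$ and $r \leq \exp(n^{\eta})$. The walk also terminates: every such matrix becomes exactly orthogonal after at most $4(n+1)!$ steps on average. Almost every matrix needs $n!\,e^{-o(n)}$ steps, and some extremely ill-conditioned matrices stay ill-conditioned for that long.
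\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{The Kaczmarz Kac walk.}
Throughout, $A \in \mathbb{R}^{n \times n}$ is invertible, its rows $A_1, \dots, A_n$ have length 1, and arithmetic is exact. For $i \neq j$, the \emph{step} $i \to j$ is
$$ A_j \leftarrow \frac{A_j - \langle A_i, A_j \rangle A_i}{\sqrt{1 - \langle A_i, A_j\rangle^2}}.$$
The Kaczmarz Kac walk $A = A^{(0)}, A^{(1)}, \dots$ performs such steps with ordered pairs $(i,j)$ chosen independently and uniformly at random. Steinerberger \cite{stein} proposed it as a way of improving a linear system $Ax=b$ without changing its solution. He proved a one-step inequality and used it to predict that small singular values, in particular the smallest one, grow according to
\begin{equation} \label{pred}
\sigma_n(A^{(k)}) \sim e^{k/n^2} \sigma_n(A).
\end{equation}
The same process was found independently by Shah--Detherage \cite{sd}, who proved that it converges and later identified a quantity that decays at an exact rate.

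\begin{thm}[Detherage--Shah \cite{ds}]
The quantity $\Phi(A) = \|A^{-1}\|_F^2 - n$ satisfies
$$ \mathbb{E}~\Phi(A^{(k)}) = \left(1 - \frac{2}{n(n-1)}\right)^k \Phi(A).$$
\end{thm}

We are interested in the running time
$$ \tau_{\varepsilon}(A) = \min \left\{ k : \|I - A^{(k)} (A^{(k)})^T\|_F \leq \varepsilon \right\}.$$
Since $\|I - AA^T\|_F^2 \leq n \Phi(A)$, their Theorem implies that, with high probability,
\begin{equation} \label{known}
\tau_{\varepsilon}(A) \leq n^2 \log \frac{1}{\sigma_n(A)} + n^2 \log \frac{1}{\varepsilon} + O(n^2 \log n).
\end{equation}
Here and below, `with high probability' means with probability tending to 1 as $n \to \infty$, uniformly in the matrix and the accuracy. An expectation can be carried by rare events, so even an exact identity does not show that a typical run is this slow. The question is how far \eqref{pred} and \eqref{known} can be improved.

\subsection{Main Result}
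All our lower bounds come from one example. For $0 < \sigma < 1$, let $S_{\sigma}$ be a matrix whose rows are unit vectors with pairwise inner products
$$ - \frac{1-\sigma^2}{n-1}.$$
These are the vertices of a regular simplex in a hyperplane, tilted slightly out of that hyperplane. The smallest singular value of $S_\sigma$ is $\sigma$.

\begin{theorem} \label{one}
For every $0 < \eta < 1/4$ there is a constant $C$ with the following property. Let $r \geq 2$ be an integer and $\varepsilon = n^{-2^r}$.
\begin{enumerate}
\item[(a)] For every $A$ with $\sigma_n(A) = \sigma$, with high probability,
$$ \tau_{\varepsilon}(A) \leq n^2 \log \frac{1}{\sigma} + \left( \left(\frac14 + \eta\right) r + C \right) n^2 \log n.$$
\item[(b)] If $\exp(-n^{1-\eta}) \leq \sigma \leq 1/n$ and $r \leq \exp(n^{\eta})$, then, with high probability,
$$ \tau_{\varepsilon}(S_\sigma) \geq n^2 \log \frac{1}{\sigma} + \left( \left(\frac14 - \eta\right) r - C \right) n^2 \log n$$
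and $\sigma_n(S_\sigma^{(k)}) = (1+o(1))\, e^{k/n^2} \sigma$ for all $k$ with $e^{k/n^2} \sigma \leq 1/(2n)$.
\end{enumerate}
\end{theorem}

In this range of $\sigma$, the exponent in \eqref{pred} and the first term of \eqref{known} are therefore best possible, including the constant. The second term is exponentially too large: the dependence on the accuracy is $\log\log(1/\varepsilon)$. It takes about $n^2 \log n$ steps to see every pair of rows once. Late in the walk and in the worst case, that many steps raise the error to the 16th power.

The constant $1/4$ has a simple explanation. The step $i \to j$ feeds the product $\langle A_j, A_i \rangle \langle A_i, A_l \rangle$ into $\langle A_j, A_l \rangle$. The two pairs in this product both stay untouched for $t n^2$ steps with probability about $e^{-4t}$, and there are about $n$ choices of $i$. Squares of old errors thus keep reappearing everywhere until $t = (\log n)/4$.

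\subsection{Termination.}
Some restriction on $\sigma$ and $r$ is necessary in Theorem \ref{one}(b), because the running time has a bound that depends on neither. That bound is roughly $n!$.

\begin{theorem} \label{two}
Let $K = \lfloor n! \exp(-n^{3/4}) \rfloor$.
\begin{enumerate}
\item[(a)] Every $A$ becomes exactly orthogonal, and $\mathbb{E}~\tau_0(A) \leq 4 (n+1)!$.
\item[(b)] For almost every $A$, with high probability, $\tau_0(A) > K$.
\item[(c)] If $\sigma = n^{-2^{n!}}$, then, with high probability, $\sigma_n(S_\sigma^{(k)}) \leq \sigma^{1/(2n)}$ for all $k \leq K$.
\end{enumerate}
In particular, for every $0 \leq \varepsilon \leq 1/2$,
$$ \sup_A~ \mathbb{E}~\tau_{\varepsilon}(A) = n! \cdot e^{O(n^{3/4})}.$$
\end{theorem}

`Almost every' refers to independent rows that are uniform on the sphere. By (a), the prediction \eqref{pred} eventually fails for every sufficiently ill-conditioned matrix: the walk is over long before \eqref{pred} says it should be. By (c), there is no bound independent of the condition number that is polynomial, or even exponential, in $n$.

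\subsection{The ordered walk.}
The factorial is the price of letting either row of a pair be the one that changes. Suppose we pick a pair uniformly at random but always change the row with the larger index. This variant is a randomized Gram--Schmidt process and is also studied in \cite{ds, sd}. Its worst case is entirely different.

\begin{prop}
For every $A$, the ordered walk is exactly orthogonal after $2n^3$ steps with probability at least $1 - e^{-n/3}$.
\end{prop}

\subsection{Related results.}
The closest earlier work is \cite{ds, sd, stein}. We are not aware of earlier lower bounds for a typical run beyond the coupon collector bound. Detherage--Shah \cite{ds} relate the walk to Jacobi's eigenvalue method, whose cyclic version converges quadratically by results of Sch\"onhage \cite{schon} and Wilkinson \cite{wilk}. The squaring of errors is thus a classical mechanism; the content of Theorem \ref{one} is its exact speed under random sampling. The lower bounds use that pairwise obtuse vectors stay obtuse or orthogonal, so that nothing ever cancels. This is an analogue of the fact that Gaussian elimination preserves $M$-matrices \cite{fan}. Describing fill-in by a graph goes back to Parter \cite{parter}.

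\section{Proof of Theorem \ref{one}}

\subsection{Preliminaries.}
Let $G = AA^T$ and $X = I - G$, a symmetric matrix with zero diagonal. With $s = (1 - X_{ij}^2)^{1/2}$, the step $i \to j$ acts by
\begin{equation} \label{update}
X_{jl} \leftarrow \frac{X_{jl} + X_{ij} X_{il}}{s} \quad (l \neq i,j), \qquad X_{ij} \leftarrow 0,
\end{equation}
and it divides $|\det A|$ by $s$. If $X \geq 0$ entrywise, as for $S_\sigma$, then this remains true, and an entry can only decrease when its own pair is chosen.

For $w \in \mathbb{R}^n$, the vector $A^T w$ is unchanged if the step is accompanied by
\begin{equation} \label{dual}
w_i \leftarrow w_i - X_{ij} w_j, \qquad w_j \leftarrow s w_j.
\end{equation}
The columns of $A^{-1}$ follow the same rule, so $\Phi$ changes by $-2 X_{ij} (G^{-1})_{ij}$. The sum of these changes over all $i \neq j$ is $-2\Phi$, which is the Theorem of Detherage--Shah. The eigenvalues $\mu_i$ of $G$ sum to $n$, whence $\Phi = \sum_i (1-\mu_i)^2/\mu_i \geq \|X\|_F^2/n$.

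\begin{lemma} \label{mono}
If $\|X\|_F = x \leq 1/4$ at some time, then $\|X\|_F \leq 2x$ at all later times.
\end{lemma}
\begin{proof}
The eigenvalues $\lambda_i$ of $X$ sum to 0. Thus the nonincreasing quantity $-\log \det G$ equals $\sum_i \varphi(\lambda_i)$, where $\varphi(\lambda) = -\log(1-\lambda) - \lambda$. We have $\lambda^2/3 \leq \varphi(\lambda) \leq \lambda^2$ for $|\lambda| \leq 1/2$ and, by convexity, $\varphi \geq 1/12$ elsewhere. The sum never exceeds $x^2 \leq 1/16$. Hence all $|\lambda_i|$ stay below $1/2$ and $\|X\|_F^2 \leq 3x^2$.
\end{proof}

In this section we use continuous time. Each ordered pair has an independent Poisson clock of rate 1 that triggers its step. An unordered pair \emph{rings} when one of its two clocks does. By Chebyshev's inequality, the number of steps up to any given time $t$ lies, with high probability, in
\begin{equation} \label{clock}
\left[\, n^2 t - 2nt - n^2,~ n^2 t + n^2 \,\right].
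\end{equation}
The process $e^{2t} \Phi(A(t))$ is a martingale. We write $\lesssim$ for an inequality up to a constant and a constant power of $\log n$, and we assume that $n$ is large.

We need two forms of Bernstein's inequality. A martingale starting at 0, with jumps bounded by $b$ and predictable quadratic variation at most $v$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v + 2bx))$, see \cite{geer}. The same bound, multiplied by $n$, holds for the operator norm of a sum of independent centered symmetric $n \times n$ matrices $Z_i$ with $\|Z_i\| \leq b$ and $\|\sum_i \mathbb{E} Z_i^2\| \leq v$, see \cite{tropp}.

\subsection{The upper bound.}
Give each unordered pair an \emph{order} $\omega_{jl}$, initially 1. The step $i \to j$ acts on the orders by
$$ \omega_{jl} \leftarrow \min(\omega_{jl},\, \omega_{ij} + \omega_{il}) \quad (l \neq i,j), \qquad \omega_{ij} \leftarrow \infty.$$
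If initially all $|X_{jl}| \leq x < n^{-3}$, then after $k \leq n^3 - 2$ steps
\begin{equation} \label{order}
|X_{jl}| \leq \frac{(n^3 x)^{\omega_{jl}}}{n^3 - k}.
\end{equation}
This follows by induction from \eqref{update}, since $a = 1/(n^3-k)$ satisfies
$$\frac{a + a^2}{\sqrt{1-a^2}} \leq \frac{a}{1-a} = \frac{1}{n^3-k-1}.$$

\begin{lemma} \label{orders}
Fix an integer $\ell \geq 1$. With high probability, all orders exceed $\ell$ from time $\left(\frac14 \log_2 \ell + \frac32\right) \log n$ on.
\end{lemma}
\begin{proof}
Let $h = 1/(8\ell)$ and $T_c = \frac14 \log_2 c + 2ch$ for $1 \leq c \leq \ell$. If $a + b = c$ with $a, b \geq 1$, then $c^2 \geq 4ab$ and therefore
\begin{equation} \label{concave}
T_c - T_a \geq h, \qquad T_c - T_b \geq h, \qquad 2T_c - T_a - T_b \geq \tfrac12 + 2h.
\end{equation}
Consider the windows $I_q = [qh \log n, (q+1) h \log n]$ for $0 \leq q \leq q_*$, where $q_*$ is the first integer with $q_* h > T_\ell + 1$. Their number does not depend on $n$. Let $\Gamma_c(q)$ be the graph of pairs that have order at most $c$ at some time in $I_q$. Write $D_c(q)$ for its maximal degree and $E_c(q)$ for its number of edges. We claim that, with high probability,
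\begin{equation} \label{claim}
D_c(q) \lesssim 1 + n^{1 - 2(qh - T_c)}, \qquad E_c(q) \lesssim n^{2 - 2(qh - T_c)}.
\end{equation}
This forces $E_\ell(q_*) = 0$. The Lemma follows because the smallest order never decreases and $q_* h \leq \frac14 \log_2 \ell + \frac32$.

Let $\Gamma_c^{\circ}(q)$ consist of the pairs of order at most $c$ at the start of $I_q$, and let $Q_c(q)$ consist of those among them that do not ring during $I_q$. Let $P_c(q)$ consist of the pairs $jl$ for which $ji \in \Gamma_a(q)$ and $il \in \Gamma_b(q)$ for some $i$ and some $a+b=c$. In particular, $P_1(q)$ is empty. The update rule gives
\begin{equation} \label{incl}
\Gamma_c(q) \subset \Gamma_c^{\circ}(q) \cup P_c(q), \qquad \Gamma_c^{\circ}(q+1) \subset Q_c(q) \cup P_c(q).
\end{equation}
Given the past, $Q_c(q)$ retains each edge of $\Gamma_c^{\circ}(q)$ independently with probability $n^{-2h}$. Suppose $\Gamma_c^{\circ}(q)$ has $E$ edges and maximal degree $D$. By the inequalities of Markov and Chernoff, with high probability $Q_c(q)$ has at most $n^{-2h} E \log n$ edges and maximal degree $\lesssim 1 + n^{-2h} D$. We assume this for all $c$ and $q$.

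We now prove \eqref{claim} by induction on $c$. It suffices to show that $P_c(q)$ obeys the two bounds in \eqref{claim} with $q+1$ in place of $q$. Indeed, \eqref{incl} and induction on $q$ then give the bounds for $\Gamma_c^\circ(q)$, and hence for $\Gamma_c(q)$.

If $(q+1) h \leq T_c$, every graph obeys these bounds. Otherwise, for $a+b=c$, the induction hypothesis and \eqref{concave} give
$$ D_b(q) \lesssim 1 + n^{1 - 2(T_c - T_b) + 2h} \lesssim n^{2(T_c - T_a - h)}.$$
The number of edges of $P_c(q)$ is thus at most
$$ \sum_{a+b=c} 2 E_a(q) D_b(q) \lesssim n^{2 - 2((q+1)h - T_c)}.$$
Its maximal degree is at most
$$ \sum_{a+b=c} D_a(q) D_b(q) \lesssim \max_{b<c} D_b(q) + n^{1 - 2((q+1)h - T_c)} \lesssim 1 + n^{1 - 2((q+1)h - T_c)},$$
where the last step uses $T_b \leq T_c - h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}(a)]
Let $x(t) = \sup_{t' \geq t} \|X(t')\|_F$ and $t_0 = \log(1/\sigma) + 10 \log n$. Since $\Phi(A) \leq n/\sigma^2$, we have $\mathbb{E} \|X(t_0)\|_F^2 \leq n^{-18}$. By Markov's inequality and Lemma \ref{mono}, $x(t_0) \leq n^{-8}$ with high probability.

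Fix a large integer $R$, let $\ell = 2^{R+1}$, and cut the time after $t_0$ into blocks of length $B = (R/4 + 2) \log n$. Reset all orders to 1 at the start of each block. Call a block \emph{good} if it contains at most $n^3 - 2$ steps and ends with all orders above $\ell$. By Lemma \ref{orders}, each block is good with the same probability $1 - o(1)$. If a good block starts at time $t$ and $x = x(t) \leq n^{-8}$, then \eqref{order} gives
$$ \|X(t+B)\|_F \leq n\, x^{5(\ell+1)/8} \leq \tfrac12 x^{\ell/2}, \qquad \mbox{so} \qquad x(t+B) \leq x(t)^{2^R}.$$
As $x(t)$ is nonincreasing, $g = \lceil r/R \rceil$ good blocks bring the error below $\varepsilon$. Markov's inequality, applied to the number of bad blocks, shows that with high probability the first $g + \lceil g/R \rceil$ blocks contain $g$ good ones. Their total length is at most
$$ \left( \frac{r}{4} \left(1 + \frac1R\right)\left(1 + \frac8R\right) + O_R(1) \right) \log n.$$
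Choose $R$ large in terms of $\eta$ and apply \eqref{clock}.
\end{proof}

\subsection{The lower bound.}
Let $X \geq 0$ and $x>0$. We call $X$ \emph{$x$-dense} if there is a set $V$ of at least $n/2$ indices such that every $j \in V$ has $X_{jl} \geq x$ for at least $3|V|/4$ indices $l \in V$. The first Lemma shows that errors are not squared too quickly.

\begin{lemma} \label{square}
Let $\Delta = (1/4 - \eta/2) \log n$. If $X(t) \geq 0$ is $x$-dense then, given the past, $X(t + \Delta)$ is $x^2$-dense with probability at least $1 - \exp(-n^{2\eta}/50)$.
\end{lemma}
\begin{proof}
Let $I' = [t + \Delta - 1/10, t + \Delta]$ and fix distinct $j, l \in V$. At least $|V|/2 \geq n/4$ indices $i$ satisfy $X_{ij}(t) \geq x$ and $X_{il}(t) \geq x$. Call such an $i$ \emph{useful} if, during $[t, t+\Delta]$, the clock $i \to j$ rings exactly once, it does so in $I'$, and the clocks $j \to i$, $i \to l$ and $l \to i$ do not ring. These events are independent for different $i$ and have probability $e^{-4\Delta}/10$. Hence all $j,l$ have a useful index, except with probability $n^2 \exp(-n^{2\eta}/40)$.

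When the step $i \to j$ of a useful index occurs, $X_{ij}$ and $X_{il}$ are still at least $x$. Afterwards $X_{jl} \geq x^2$, and this persists until $t + \Delta$ if the pair $jl$ does not ring in $I'$. A pair does not ring in $I'$ with probability $e^{-1/5} > 0.8$. By Chernoff's inequality, except with probability exponentially small in $n$, every $j \in V$ has at least $3|V|/4$ such partners $l \in V$.
\end{proof}

The second Lemma follows the simplex while its smallest singular value is small.

\begin{lemma} \label{simplex}
Let $A(0) = S_\sigma$ with $\exp(-n^{1-\eta}) \leq \sigma \leq 1/n$, and let $t_1 = \log(1/(n\sigma))$. With high probability, $\sigma_n(A(t)) = (1+o(1))\, e^t \sigma$ for all $t \leq t_1$, and $X(t_1)$ is $n^{-2}$-dense.
\end{lemma}
\begin{proof}
The idea is that $X^2$ stays close to $J = \mathbf{1}\mathbf{1}^T/n$, so that each entry of $X$ grows at speed about $2/n$ until its pair rings.

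\emph{1. A comparison matrix.} Let $\alpha_{jl}(t)$ be the time since the pair $jl$ last rang. If it has not yet rung, set $\alpha_{jl}(t) = t$ and $\chi_{jl}(t) = 1$; otherwise set $\chi_{jl}(t) = 0$. Define
$$ U_{jl} = \frac{2\alpha_{jl} + \chi_{jl}}{n} \quad (j \neq l), \qquad U_{jj} = 0, \qquad L = 10 \log n.$$
At any fixed time, the entries of $U$ above the diagonal are independent with mean exactly $1/n$. With high probability, for all $t \leq n$,
\begin{equation} \label{U}
\max_{j \neq l} \alpha_{jl} \leq L, \qquad \|U - J\|_F \lesssim 1, \qquad \|U - J\| \lesssim n^{-1/2}.
\end{equation}
The first bound is a union bound and implies the second. At a fixed time, the third holds with probability $1 - O(n^{-10})$ by the matrix Bernstein inequality, after truncating each $\alpha_{jl}$ at $L$, which changes the means by less than $n^{-20}$. It therefore holds at all multiples of $n^{-3}$ up to $n$. With high probability, at most five clocks ring between any two consecutive multiples, and then $U$ changes in between by $O(L/n)$ in norm. This proves \eqref{U}.

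\emph{2. An approximate eigenvector.} Start with $w = \mathbf{1}$, update it by \eqref{dual}, and set $u(t) = e^t w(t)$. We always have $\|A^T w\| = \sigma \sqrt{n}$. Since $w_i - (Xw)_i = \langle A_i, A^T w \rangle$,
\begin{equation} \label{eigen}
|u_i - (Xu)_i| \leq e^{t - t_1} n^{-1/2}.
\end{equation}
Write $Y = X - U$ and let $X_j$ be the $j$-th row of $X$. Let $T$ be the infimum of the times $t \leq t_1$ at which one of the bounds
\begin{equation} \label{boot}
\|u - \mathbf{1}\|_\infty \leq \frac12, \quad \max_j \|X_j\| \leq \frac{L^2}{\sqrt n}, \quad \max_{j,l} X_{jl} \leq \frac{L^6}{n}, \quad \|Y\|_F \leq n^{-\eta/3}
\end{equation}
fails, with $T = t_1$ if there is none. They hold at time 0. We will show that, with high probability, all four hold with room to spare on the closed interval $[0,T]$. By right-continuity, this implies $T = t_1$. All martingales in steps 2 and 3 are stopped at $T$.

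The drift of $u_i$ is
$$ u_i - (Xu)_i + u_i \sum_{j} \left( \sqrt{1 - X_{ij}^2} - 1 \right).$$
By \eqref{eigen}, \eqref{boot} and $t_1 \leq n^{1-\eta}$, the integral of its absolute value over $[0,T]$ is $\lesssim n^{-\eta}$. The jumps of $u_i$ have size $\lesssim 1/n$ and occur at rate at most $2n$. The martingale part of $u_i$ thus has predictable quadratic variation $\lesssim n^{-\eta}$. Bernstein's inequality gives the first of the bounds
\begin{equation} \label{rows}
\|u - \mathbf{1}\|_\infty \lesssim n^{-\eta/2}, \qquad \|X\mathbf{1} - \mathbf{1}\|_\infty \lesssim n^{-\eta/2} \qquad \mbox{on}~[0,T]
\end{equation}
with high probability. The second follows from the first, \eqref{eigen} and $X \geq 0$.

\emph{3. The entries.} For $i \notin \{j,l\}$, each of the steps $i \to j$ and $i \to l$ increases $X_{jl}$ by $X_{ij} X_{il} + O(L^{18}/n^3)$. These increments have size $\lesssim n^{-2}$, total rate at most $2n$, and drift $2 (X^2)_{jl} + O(L^{18}/n^2)$. By Bernstein's inequality, with high probability their compensated sum oscillates by $\lesssim n^{-3/2}$ on every interval between consecutive integers up to $n$, for every pair $jl$. We sum the increments since the pair last rang. Using $\alpha_{jl} \leq L$ and $X_{jl}(0) = 1/n + O(n^{-2})$, we obtain, for $t \leq T$ and $j \neq l$,
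\begin{equation} \label{duhamel}
X_{jl}(t) = \frac{\chi_{jl}(t)}{n} + 2 \int_{t - \alpha_{jl}(t)}^{t} (X^2)_{jl}(t')\, dt' + R_{jl}, \qquad |R_{jl}| \lesssim n^{-3/2}.
\end{equation}

\emph{4. Improving the bounds.} Before $T$ we have $(X^2)_{jl} \leq \|X_j\| \|X_l\| \leq L^4/n$, so \eqref{duhamel} gives $X_{jl} = O(L^5/n)$ on $[0,T]$.

Next, let $N = X - J = (U - J) + Y$. Before $T$ we have $\|N\| \leq 2n^{-\eta/3}$. The $j$-th row of $X^2$ is $X_j J + X_j N$, which has length at most $2/\sqrt n$ by \eqref{boot} and \eqref{rows}. Extend the integral in \eqref{duhamel} to $[\max(t-L,0), t]$ and apply Minkowski's inequality. This gives $\|X_j\| = O(L/\sqrt n)$ on $[0,T]$.

Finally, subtracting $U_{jl}$ from \eqref{duhamel} and arguing in the same way,
$$ \|Y(t)\|_F \lesssim n^{-1/2} + \sup_{t' < t} \|X(t')^2 - J\|_F.$$
We have $X^2 - J = N^2 + NJ + JN$. Here $\|NJ\|_F = \|JN\|_F = \|X\mathbf{1} - \mathbf{1}\|/\sqrt{n} \lesssim n^{-\eta/2}$ and, before $T$,
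$$ \|N^2\|_F \leq \|U-J\| \left( \|U - J\|_F + 2\|Y\|_F \right) + \|Y\|_F^2 \lesssim n^{-2\eta/3}.$$
Thus $\|Y\|_F \lesssim n^{-\eta/2}$ on $[0,T]$. All of \eqref{boot} has been improved, and $T = t_1$.

\emph{5. Conclusion.} Each off-diagonal entry of $U(t_1)$ is below $2n^{-1-\eta/4}$ with probability $o(1)$. By \eqref{boot}, only $o(n^2)$ entries of $Y(t_1)$ exceed $n^{-1-\eta/4}$ in absolute value. Hence, with high probability, all but $o(n^2)$ entries of $X(t_1)$ are at least $n^{-2}$. Discarding the $o(n)$ indices whose rows contain more than $n/10$ exceptions shows that $X(t_1)$ is $n^{-2}$-dense.

By \eqref{rows}, $\sigma_n(A(t)) \leq \|A^T w\|/\|w\| = (1+o(1))\, e^t \sigma$ for all $t \leq t_1$. For the reverse inequality, consider the nonnegative martingale $Z_t = \sigma^2 e^{2t} \Phi(A(t))$. It starts at $Z_0 = 1 + o(1)$. Since $\Phi \geq \sigma_n^{-2} - n$, we have $Z_{t_1} \geq 1 - o(1)$ with high probability. Therefore
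$$\mathbb{E} |Z_{t_1} - Z_0| = 2\, \mathbb{E} (Z_0 - Z_{t_1})_+ = o(1).$$
By Doob's inequality, with high probability $Z_t \leq 1 + o(1)$ for all $t \leq t_1$, and then $\sigma_n(A(t))^{-2} \leq \Phi + n \leq (1+o(1))\, e^{-2t} \sigma^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}(b)]
Apply Lemma \ref{simplex} and then Lemma \ref{square}, the latter $r - 2$ times. Since $r \leq \exp(n^\eta)$, all applications succeed with high probability. At time $t = t_1 + (r-2)\Delta$, some entry of $X$ is then at least $n^{-2^{r-1}} > 2\varepsilon$. By Lemma \ref{mono}, the error has exceeded $\varepsilon$ throughout $[0,t]$. The bound on $\tau_\varepsilon$ follows from \eqref{clock}, because $2nt \leq 2n^2 + nr \log n$.

By Kolmogorov's inequality, with high probability the $k$-th step occurs at time $k/n^2 + o(1)$ for all $k \leq n^{3-\eta}$. The statement about $\sigma_n$ is thus contained in Lemma \ref{simplex}.
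\end{proof}

\section{Proof of Theorem \ref{two} and the Proposition}

\subsection{A process on graphs.}
We return to discrete time. Let $H_0$ be the complete graph on $\{1, \dots, n\}$. If $ij$ is not an edge, the step $i \to j$ does nothing to the graph. If it is an edge, the step deletes it and joins $j$ to all other neighbors of $i$. Let $H_k$ be the graph after $k$ steps. By \eqref{update}, the support of $X^{(k)}$ is contained in $H_k$ for every $A$. For $A = S_\sigma$ there is no cancellation, and the support is exactly $H_k$.

\begin{proof}[Proof of Theorem \ref{two}(a)]
An isolated vertex stays isolated. Suppose that all vertices outside a given set of size $p \geq 2$ are isolated, and fix $v$ in that set. We maintain a partition of the other $p-1$ vertices into $W$ and $O$ such that $v$ has no neighbor in $W$. An \emph{attempt} starts with $W = \emptyset$.

A step $v \to o$ with $o \in O$ moves $o$ to $W$. A step from $O$ to $W \cup \{v\}$ ends the attempt, and we start a new one. We call these two kinds of steps \emph{relevant}. Only the second kind can create an edge between $v$ and $W$. If $O$ becomes empty, then $v$ is isolated.

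When $|W| = z$, there are $|O|(z+2) \geq p$ relevant steps, of which $|O|$ enlarge $W$. An attempt therefore succeeds with probability
$$ \prod_{z=0}^{p-2} \frac{1}{z+2} = \frac{1}{p!}.$$
On average it contains at most $\sum_{z \geq 0} 1/(z+1)! < 2$ relevant steps, and the expected wait for each is at most $n(n-1)/p$. Isolating $v$ thus takes at most $2n(n-1)(p-1)!$ steps in expectation. The sum over $2 \leq p \leq n$ is at most $4(n+1)!$.
\end{proof}

\subsection{The graph stays dense.}
We now show that there is no substantially cheaper way of isolating a vertex. Let $D = \lceil n^{0.7} \rceil$.

\begin{lemma} \label{dense}
With high probability, all degrees of $H_k$ exceed $D$ for all $k \leq K$.
\end{lemma}
\begin{proof}
Call a pair that is not an edge a \emph{hole}, and let $z_j$ be the number of holes at the vertex $j$. Let $M = Dn/64$, and let $T$ be the first time at which there are at least $M$ holes or some degree is at most $D$. Each step creates at most one hole. We bound the probabilities of the two ways in which $T \leq K$ can occur.

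\emph{1. Too many holes.} Let $m = \lfloor M/2 \rfloor$ and fix $k \geq m$. Call a hole \emph{old} at time $k' \geq k - m$ if it has been a hole throughout $[k-m, k']$. If $T = k$ and $H_k$ has at least $M$ holes, then there are at least $M/2$ old holes at all times in $[k-m,k]$.

Consider a time before $T$ with at least $M/2$ old holes. A hole $jl$ is filled by the steps $i \to j$ and $i \to l$ whenever $i$ is a common neighbor of $j$ and $l$. Label the hole so that $z_l \leq z_j$. The number of common neighbors is at least
$$ n - 1 - z_j - z_l \geq \begin{cases} D & \mbox{if}~z_j \leq n/4, \\ D - z_l & \mbox{otherwise.} \end{cases}$$
Since $\sum_l z_l \leq 2M$, at most $8M/n$ vertices $j$ have $z_j > n/4$. Summing over the old holes, the total number of common neighbors is at least
$$ \frac{DM}{2} - \frac{8M}{n} \cdot 2M = \frac{DM}{4}.$$
The number $\xi$ of old holes filled by the next step thus has conditional expectation at least $DM/(2n^2)$. As $0 \leq \xi \leq n$ and $e^{-x} \leq 1 - x/2$ on $[0,1]$, the conditional expectation of $e^{-\xi/n}$ is at most $\exp(-DM/(4n^3))$.

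On the event in question, this estimate applies to $m$ consecutive steps, which together fill at most $M$ old holes. Multiplying the estimates and using Markov's inequality, the event has probability at most
$$ \exp\left( \frac{M}{n} - \frac{mDM}{4n^3} \right) \leq \exp(-c\, n^{1.1})$$
for an absolute constant $c>0$. The sum over $k \leq n!$ is $o(1)$.

\emph{2. A small degree.} Fix a vertex $v$, write $z = z_v$, and let $d = n-1-z$ be its degree. Suppose that we are before $T$ and that $z > D$. Then $dz \geq D(n-1)/2 \geq 2M$.

The number $z$ can only increase, by 1, through a step $v \to o$ or $o \to v$ with $o$ a neighbor of $v$. In the second case, $o$ must form a hole with each of the $z$ non-neighbors of $v$. So at most $d + M/z$ steps increase $z$. On the other hand, a step $o \to l$ along an edge from a neighbor $o$ to a non-neighbor $l$ of $v$ decreases $z$ by 1. There are at least $dz - M$ such steps. The ratio of these two counts is
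$$ \rho_z = \frac{dz - M}{d + M/z} = z\, \frac{1 - M/(dz)}{1 + M/(dz)} \geq z \exp\left( - \frac{3M}{z(n-1-z)} \right).$$
As for a birth and death chain, define a nondecreasing function $f$ by $f(z) = 0$ for $z \leq D$ and
$$ f(z+1) - f(z) = \prod_{y = D+1}^{z} \rho_y \qquad \mbox{for}~D \leq z \leq n-2-D.$$
Before $T$, the expected increment of $f(z_v)$ is at most 0 if $z_v > D$ and at most 1 otherwise. The expectation of $f(z_v)$ at time $\min(T,K)$ is therefore at most $K$. If $v$ has degree $D$ at that time, then
$$ f(z_v) \geq \prod_{y=D+1}^{n-2-D} \rho_y \geq \frac{(n-2-D)!}{D!}\, e^{-O((M/n) \log n)} \geq n!\, e^{-O(D \log n)}.$$
The probability that this happens for some $v$ is at most $nK e^{O(D \log n)}/n! = o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}(b) and (c)]
Fix a sequence of $K$ steps for which the conclusion of Lemma \ref{dense} holds. The matrix $X^{(K)}$ is a real-analytic function of $X^{(0)}$ on the open convex set of symmetric matrices with zero diagonal for which $I - X^{(0)}$ is positive definite. It is nonzero for $S_\sigma$, so it vanishes only on a null set. There are finitely many sequences, and $X^{(0)}$ has a density when the rows of $A$ are independent and uniform. This proves (b).

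For (c), the nonzero entries of $X^{(0)}$ are at least $1/n$. By \eqref{update}, those of $X^{(k)}$ are at least $n^{-2^k}$. Suppose that step number $k+1 \leq K$ is $i \to j$ and that $X_{ij} > 0$. The vertex $i$ has a neighbor $l \neq j$, and the new value of $X_{jl}$ is at most 1. Therefore $s \geq X_{ij} X_{il} \geq n^{-2^{k+1}}$. Since
$$|\det S_\sigma| = \sigma \left(1 + \frac{1-\sigma^2}{n-1}\right)^{(n-1)/2} \leq 2\sigma,$$
we obtain, for $\sigma = n^{-2^{n!}}$ and all $k \leq K$,
$$ \sigma_n(S_\sigma^{(k)})^n \leq |\det S_\sigma^{(k)}| \leq 2 \sigma\, n^{2^{k+1}} \leq \sqrt{\sigma}.$$
The last assertion of the Theorem follows from (a) and (c), because $\|X\|_F \leq 1/2$ implies $\sigma_n^2 \geq 1/2$.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof}
Now only steps $i \to j$ with $i < j$ occur. For $a < b$, define $F_{ab} = F_{ba}$, by induction on $b$, as the first time at which the pair $ab$ is chosen after all the times $F_{ai}$ with $i < b$ and $i \neq a$.

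We claim that $X_{ab} = 0$ from time $F_{ab}$ on. Apart from its own step, this entry is only affected by steps $i \to a$ and $i \to b$ with $i < b$ and $i \neq a$. These replace it by $(X_{ab} + X_{ia} X_{ib})/s$, and $X_{ia} = 0$ by induction.

The latest of the times that $F_{ab}$ waits for is $F_{a,b-1}$ if $a < b-1$, and it is some $F_{i,b-1}$ with $i<b-1$ if $a = b-1 \geq 2$. Tracing back, $\max F_{ab}$ is the time needed to see, in order, some chain of $n-1$ pairs. The chain starts at $(1,2)$, and each $(i,b-1)$ is followed by $(i,b)$ or $(b-1,b)$. There are fewer than $2^n$ such chains.

A given chain is incomplete after $2n^3$ steps with the probability that a binomial variable with parameters $2n^3$ and $2/(n(n-1))$ is below $n-1$. Its mean is at least $4n$, so Chernoff's inequality bounds this by $e^{-9n/8}$. Finally, $2^n e^{-9n/8} \leq e^{-n/3}$.
\end{proof}

\subsection{Remark.}
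We have not determined the worst case for every $\sigma$. The term $n^2 \log(1/\sigma)$ is attained as long as $\log(1/\sigma) \leq n^{1-\eta}$, and the worst case has saturated near $n!$ once $\log(1/\sigma) = 2^{n!} \log n$. It would be interesting to know where in between the linear dependence on $\log(1/\sigma)$ ends, and whether the simplex remains the slowest example there.

\end{document}
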